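# Edge Penalties Beyond 2d: The Limitations of a Common Potential, and an Optimal Weighted Fused Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a signal observed in Gaussian noise on a $d$-dimensional grid with $n$ nodes, for fixed $d\ge3$. Total variation denoising, Laplacian smoothing and Potts segmentation all penalize the absolute differences across edges, using the same nondecreasing potential on every edge. We construct one signal that defeats the global minimizers for all such potentials at once. The potential need not be convex, continuous or finite, and it may be chosen from the data.

Under the canonical scaling of Sadhanala, Wang and Tibshirani (2016), and for $d\ge5$, the best worst-case risk of this family over the discrete Sobolev class has exact order $n^{-4/(3d)}$. This is the rate of Laplacian smoothing, whereas the minimax rate is $n^{-2/(d+2)}$. When the edge differences are bounded in $\ell_p$ norm, again with canonical scaling, the family is polynomially suboptimal for all $1<p<d/2$. Its best rate is exactly $n^{-2p/((p+1)d)}$ for $d\ge5$ and $1<p\le2$.

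Unequal edge weights remove the obstruction. For each $d\ge3$, we give a single weighted fused lasso that attains the minimax rate, logarithmic factors included, over the canonically scaled classes for every $1\le p\le\infty$.

## 1 Introduction

Let $V=\{1,\ldots,\ell\}^d$ be the nodes of a grid, let $n=\ell^d$, and let $E$ be the set of nearest-neighbor edges. We observe
$$
y=\theta_0+\xi,\qquad \xi\sim N(0,I_n),
$$
and wish to estimate $\theta_0$. Any other fixed noise level reduces to this one by rescaling. Write $D$ for the edge incidence matrix, $D_e\theta$ for the difference of $\theta$ across the edge $e$, and $L=D^TD$ for the graph Laplacian. We measure smoothness through the classes
$$
\mathcal W_d^p(C_n)=\{\theta:\|D\theta\|_p\le C_n\},\qquad 1\le p\le\infty .
$$
The cases $p=1$ and $p=2$ are the total variation (TV) and Sobolev classes of Sadhanala, Wang and Tibshirani (2016), henceforth SWT. Their *canonical scaling* extends to all $p$ as $C_n\asymp n^{1/p-1/d}$, the radius needed to contain sampled Lipschitz functions. We write $\mathcal W_d^p$ for a class scaled in this way.

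For $d\ge3$, the TV and Sobolev classes have different minimax rates. SWT close by asking whether an estimator in the style of TV denoising can attain both in every dimension. A natural attempt is to replace the absolute value in the TV penalty by a better function. We show that no nondecreasing function works once $d\ge5$, and that reweighting the edges does.

**The estimators we study.** A *potential* is any nondecreasing function $\phi:[0,\infty)\to[0,\infty]$ with $\phi(0)=0$. It defines the criterion
$$
F_\phi(\theta)=\tfrac12\|y-\theta\|_2^2+\sum_{e\in E}\phi(|D_e\theta|). \tag{1}
$$
Tuning parameters are absorbed into $\phi$. The choices $\lambda t$ and $\lambda t^2$ give TV denoising (the fused lasso) and Laplacian smoothing. Other examples are the powers $\lambda t^q$, the Huber function, the Potts potential $\lambda1\{t>0\}$, and the nonconvex edge-preserving potentials of Blake and Zisserman (1987) and Geman and Reynolds (1992). Define
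$$
\mathcal M(y)=\{\theta:\theta\text{ is a global minimizer of }F_\phi\text{ for some potential }\phi\}.
$$
We call $\hat\theta$ a *common-potential estimator* if $\hat\theta(y)\in\mathcal M(y)$ for all $y$. This allows any rule for choosing $\phi$ from the data. By Lagrange duality, it also covers least squares over any of the classes $\mathcal W^p_d(C_n)$.

**Notation.** Let $\mathrm{MSE}(\theta,\theta_0)=\|\theta-\theta_0\|_2^2/n$. For $\mathcal K\subseteq\mathbb R^n$, put
$$
R(\mathcal K)=\inf_{\hat\theta}\sup_{\theta_0\in\mathcal K}\mathbb E\,\mathrm{MSE}(\hat\theta,\theta_0),
$$
and let $R_E(\mathcal K)$ be the same infimum over common-potential estimators only. Constants $c,C>0$ may change from line to line. They may depend on $d$, $p$ and other parameters declared fixed, but never on $n$. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$ for large $n$. The number of nonzero entries of $v$ is $\|v\|_0$, and $e\subset B$ means that both endpoints of $e$ lie in $B$.

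**Review: rates over TV and Sobolev classes.** For $d\ge3$, the results of SWT and of Hütter and Rigollet (2016) give
$$
R(\mathcal W_d^1)\asymp n^{-1/d}\sqrt{\log n},\qquad R(\mathcal W_d^2)\asymp n^{-2/(d+2)} .
$$
TV denoising attains the first rate, and Laplacian eigenmaps the second. SWT show that Laplacian smoothing attains the Sobolev rate for $d\le3$, and does so up to a logarithm for $d=4$. They conjecture that it fails for $d\ge5$. On neighborhood graphs with $d\ge5$, Green, Balakrishnan and Tibshirani (2021) prove an upper bound of order $(\log n/n)^{4/(3d)}$ and leave its sharpness open. The adaptivity question is raised again by Sadhanala, Wang, Hu and Tibshirani (2021).

**Review: lower bounds for restricted estimators.** Donoho and Johnstone (1998) and SWT rule out all linear smoothers over TV classes. For nonlinear edge penalties, the lower bounds known to us treat a particular penalty. Examples are those for planar TV denoising in Chatterjee and Goswami (2021) and Zhang (2026). El Alaoui et al. (2016) establish a degeneracy of power potentials in semi-supervised learning, which is a different problem.

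The criterion (1) is also close to the energy of a surface in a random field. For uniformly convex potentials, Dario, Harel and Peled (2023) show that such surfaces have bounded fluctuations exactly when $d\ge5$. The same threshold appears below.

## 2 Summary of results

**A barrier for every potential.** Section 3 establishes three facts.

- There is an explicit signal on which all elements of $\mathcal M(y)$ have large error simultaneously. Even an oracle that knows $\theta_0$ cannot choose a good potential.
- For $d\ge3$ and $1\le p<d$, this gives $R_E(\mathcal W_d^p)\ge c\,n^{-2p/((p+1)d)}$. The bound exceeds the minimax risk by a power of $n$ whenever $1<p<d/2$.
- The bound is sharp up to constants for $d\ge5$ and $1<p\le2$. In particular, over the Sobolev class in these dimensions, no potential improves on Laplacian smoothing by more than a constant factor.

**Weights, and adaptivity.** Sections 4 and 5 contain the positive results.

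- For every $d\ge3$, a fused lasso with explicit deterministic edge weights is minimax rate optimal over $\mathcal W_d^p$ for all $1\le p\le\infty$. Neither the weights nor the tuning depend on $p$.
- For $d=3$, the TV and Sobolev rates can both be attained without weights, by a single Huber potential. For $d=4$ the same holds up to a factor $(\log n)^{1/3}$.

**Scope.** The lower bound concerns global minimizers of nearest-neighbor pairwise penalties. It does not cover isotropic or higher-order penalties. It cannot hold for local minimizers: the vector of averages of $y$ over any fixed partition into boxes is almost surely a local minimizer for the Potts potential, and suitable boxes attain the Sobolev rate.

## 3 Analysis of common-potential estimators

### 3.1 A signal that defeats every potential

Our main result is the following. All proofs are in the appendix.

**Theorem 1.** *Fix $d\ge3$, $\delta\in(0,1)$ and $0<\gamma<1/(d+1)$. There are constants $A,\epsilon_0,n_0>0$ with the following property. For $n\ge n_0$ and $n^{-\gamma}\le\epsilon\le\epsilon_0$, there is a signal $\theta_0$ with*
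$$
\|D\theta_0\|_\infty\le A\epsilon,\qquad \|D\theta_0\|_0\le A\epsilon n,
$$
*such that, on an event of probability at least $1-\delta$,*
$$
\mathrm{MSE}(\theta,\theta_0)>\epsilon^2\quad\text{for every }\theta\in\mathcal M(y).
$$

The signal vanishes outside a cube that holds a fraction of order $\epsilon$ of the nodes. Inside the cube it is a triangular wave, with slope a large multiple of $\epsilon$ and amplitude of order $\sqrt\epsilon$.

The proof plays the two regions against each other. To suppress the noise in the flat region, $\phi(t)$ must be at least of order $t$ once $t$ is well above $\epsilon$. Following the wave then costs a large multiple of $\epsilon$ per node, whereas erasing it costs only $O(\epsilon)$.

Two points make this delicate. A nonconvex potential might carry the wave at no extra cost, along edges already paid for by fitting noise. Also, erasing the wave creates a boundary, on which $\phi$ may be infinite. We handle the first with a noise inequality whose tail constant is close to optimal, and the second by clipping against a slowly rising barrier.

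**Corollary 2.** *For $d\ge3$, $1\le p<d$ and $n$ large,*
$$
R_E(\mathcal W_d^p)\ge c\,n^{-\frac{2p}{(p+1)d}} .
$$

*Remark 1.* The case $p=2$, $d\ge5$ includes the conjecture of SWT on Laplacian smoothing. For that estimator with deterministic tuning, an eigenvalue calculation would suffice. The content of the corollary is that no other potential does better.

### 3.2 A matching upper bound

For $1<p\le2$ and $\lambda>0$, consider the smoothed power potential
$$
\phi(t)=\frac{(1+\lambda^2t^2)^{p/2}-1}{p\lambda}. \tag{2}
$$
At $p=2$ this gives Laplacian smoothing.

**Theorem 3.** *Let $d\ge5$, $1<p\le2$ and $0<\lambda\le\sqrt n$. For every $\theta_0$, the minimizer $\hat\theta$ of (1) with potential (2) satisfies*
$$
\mathbb E\,\mathrm{MSE}(\hat\theta,\theta_0)\le C\Big(\lambda^{-2}+\lambda^{p-1}\frac{\|D\theta_0\|_p^p}{n}\Big).
$$
*Consequently, for these $d$ and $p$,*
$$
R_E(\mathcal W_d^p)\asymp n^{-\frac{2p}{(p+1)d}} .
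$$

The main step bounds the fit to pure noise. The Gaussian Poincaré inequality controls its mean square by a sublinear function of that same mean square.

*Remark 2.* The canonical scaling is not essential. For $d\ge5$ and $1<p\le2$, Theorems 1 and 3 give $R_E(\mathcal W_d^p(C_n))\asymp(C_n^p/n)^{2/(p+1)}$ whenever $n^{-\gamma(p+1)}\le C_n^p/n\le c$, for a fixed $\gamma<1/(d+1)$.

## 4 Analysis of a weighted fused lasso

Let $I=\lceil\log_2\ell\rceil$. For $0\le j\le I$, cut $\{1,\ldots,\ell\}$ after the points $\lfloor a\ell2^{j-I}\rfloor$, $a=1,2,\ldots$. Products of $d$ of the resulting nonempty intervals are the *cells of level $j$*. These partitions are nested. Cells of level $0$ are single nodes, and cells of level $j\ge1$ have sides between $2^{j-1}$ and $2^j$.

Let $j(e)\ge1$ be the first level at which both endpoints of $e$ lie in one cell. Put
$$
J=\Big\lceil\frac{2}{d+2}\log_2\ell\Big\rceil,\qquad
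\omega_e=2^{-j(e)(d/2-1)}\sqrt{(J+1-j(e))_+},
$$
and define
$$
\hat\theta^{\mathrm W}=\operatorname*{argmin}_\theta\ \tfrac12\|y-\theta\|_2^2+\lambda\sum_{e\in E}\omega_e|D_e\theta| . \tag{3}
$$
Jumps are thus cheaper across the faces of larger cells.

**Theorem 4.** *Let $d\ge3$, and let $\lambda$ be a sufficiently large constant depending only on $d$. For every $1\le p\le\infty$,*
$$
\sup_{\theta_0\in\mathcal W_d^p}\mathbb E\,\mathrm{MSE}(\hat\theta^{\mathrm W},\theta_0)\asymp R(\mathcal W_d^p)\asymp
\begin{cases}
n^{-p/d}(\log n)^{1-p/2}&\text{if }p\le 2d/(d+2),\\[2pt]
n^{-2/(d+2)}&\text{if }p>2d/(d+2).
\end{cases}
$$

The proof shows that the penalty in (3) is equivalent to a weighted $\ell_1$ norm of Haar coefficients.

*Remark 3.* Rates of this form are familiar from wavelet shrinkage, and the square root in $\omega_e$ is borrowed from the level-dependent thresholds of Delyon and Juditsky (1996). The point here is that a fused lasso on the original grid attains them. Edge weights have been used to compensate for irregularity of a graph (Fan and Guan, 2018). Ours instead break the symmetry of a regular one.

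*Remark 4.* The exponent $2p/((p+1)d)$ is smaller than both $p/d$ and $2/(d+2)$ exactly when $1<p<d/2$. In this range, (3) beats every common-potential estimator by a power of $n$ in worst-case risk. The range is nonempty already for $d=3$.

## 5 A second phase transition, and adaptivity

We return to the two classes of SWT and ask how well one potential can serve both. Consider the Huber potential
$$
\phi(t)=\begin{cases}\lambda t^2/2&\text{if }t\le\tau/\lambda,\\ \tau t-\tau^2/(2\lambda)&\text{if }t>\tau/\lambda.\end{cases} \tag{4}
$$
It is standard in imaging (e.g., Chambolle and Lions, 1997). Chernozhukov, Hansen and Liao (2017) use the same function to adapt between sparse and dense regression vectors.

**Theorem 5.** *Let $d\ge3$, $2\le\lambda\le\ell^2$ and $\tau=\tau_0\sqrt{\log n}$, where $\tau_0$ is a sufficiently large constant depending only on $d$. For every $\theta_0$ and $1\le p\le2$, the minimizer $\hat\theta$ of (1) with potential (4) satisfies*
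$$
\mathbb E\,\mathrm{MSE}(\hat\theta,\theta_0)\le C\Big(v_d(\lambda)+\lambda^{p-1}\tau^{2-p}\frac{\|D\theta_0\|_p^p}{n}\Big).
$$
*Here $v_3(\lambda)=\lambda^{-3/2}$, $v_4(\lambda)=\lambda^{-2}\log\lambda$, and $v_d(\lambda)=\lambda^{-2}$ for $d\ge5$.*

Take $\lambda=n^{4/15}$ for $d=3$, $\lambda=n^{1/6}(\log n)^{1/3}$ for $d=4$, and $\lambda=n^{2/(3d)}$ for $d\ge5$. Applying the theorem with $p=1$ shows that each choice attains the minimax rate $n^{-1/d}\sqrt{\log n}$ over the TV class. Applying it with $p=2$ gives the last row of Table 1.

| | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| Minimax rate, attained by (3) | $n^{-2/5}$ | $n^{-1/3}$ | $n^{-2/(d+2)}$ |
| Lower bound for common potentials | $n^{-2/5}$ | $n^{-1/3}$ | $n^{-4/(3d)}$ |
| Upper bound for the Huber potential | $n^{-2/5}$ | $(\log n/n)^{1/3}$ | $n^{-4/(3d)}$ |

*Table 1: Rates over the canonically scaled Sobolev class. The estimators in the first and last rows are also rate optimal over the TV class, with the same tuning.*

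SWT found a transition at $d=3$, where the TV and Sobolev exponents separate. The table shows a second one at $d=5$, where a common potential can no longer attain the Sobolev exponent.

## 6 Discussion

For $d\ge5$, the answer to the question of SWT depends on which feature of TV denoising is kept. If all edges are treated alike, no nondecreasing potential attains the Sobolev rate. If the absolute value is kept and the edges are weighted, one estimator attains the minimax rate over the whole scale from TV to Lipschitz smoothness.

Some values of $R_E(\mathcal W_d^p)$ remain undetermined. For $d=4$ and $1<p\le2$, Corollary 2 and Theorem 5 match only up to a factor $(\log n)^{1/(p+1)}$. We do not determine the exponent for $d=3$ with $1<p<2$, or for $d\ge5$ with $p>2$. In particular, we do not know whether a common potential can be optimal over the Lipschitz class when $d\ge5$.

## A Proofs

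The proofs use Lemmas 6–9, which are stated and proved in Appendix B.

### A.1 Proof of Theorem 1 (lower bound for all potentials)

Let $M\ge96$ be a constant, fixed at the end. In this proof $C$ depends only on $d$ and $\delta$, and **not on $M$**. The thresholds $\epsilon_0$ and $n_0$ may depend on $M$ and $\gamma$.

**The signal.** Move the origin to a central node, and let $Q_k=\{x:\|x\|_\infty\le k\}$. Set
$$
s=M\epsilon,\qquad r=\Big\lceil\frac1{M\sqrt\epsilon}\Big\rceil,\qquad m=\big\lceil(M\epsilon n)^{1/d}\big\rceil,
$$
$$
\theta_0(x)=s\cdot\min\big\{\operatorname{dist}(x_1,6r\mathbb Z),\ (3m-\|x\|_\infty)_+\big\}.
$$
For $\epsilon_0$ small, $Q_{3m}$ lies in the grid and has at most $n/2$ nodes. Also $\sqrt\epsilon\le sr\le2\sqrt\epsilon$, so $\|\theta_0\|_\infty\le6\sqrt\epsilon\le1$. We have $\|D\theta_0\|_\infty\le M\epsilon$ and $\|D\theta_0\|_0\le CM\epsilon n$, as required.

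We will also use
$$
H=3\sqrt{\log n},\qquad w=\lceil H/\epsilon\rceil,\qquad q=\lfloor m/w\rfloor .
$$
Since $m\epsilon\ge n^{(1-\gamma(d+1))/d}$, the integer $q$ is at least a fixed positive power of $n$. For large $n$ we have $m\ge w\ge6r$.

**The event.** Let $\bar\Phi$ be the standard normal tail function, and let $Z_e$ be the variables of Lemma 7. For large $n$, with probability at least $1-\delta$, we have $\|y\|_\infty\le H$ together with
$$
\#\{x\in V\setminus Q_{3m}:\xi_x>z\}\ge\tfrac n2\bar\Phi(z)-\sqrt{n\log n}\quad\text{for all }z\ge0, \tag{5}
$$
$$
\sum_{e\subset Q_{3m}}\exp(1.5d^2Z_e^2)\le Cm^d . \tag{6}
$$
These follow from a union bound, the Dvoretzky–Kiefer–Wolfowitz inequality and Markov's inequality, respectively. The rest of the argument is deterministic on this event.

Suppose that $\theta$ minimizes $F_\phi$ for some potential $\phi$, and that
$$
\|\theta-\theta_0\|_2^2\le\epsilon^2n. \tag{7}
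$$
We derive a contradiction. Write $P(k)=\sum_{e\subset Q_k}\phi(|D_e\theta|)$.

Comparison with the zero vector gives $P(k)\le F_\phi(\theta)\le nH^2$. Also $\|\theta\|_\infty\le H$, since otherwise clipping to $[-H,H]$ would reduce the loss without increasing any absolute edge difference. Finally, $\epsilon^2n\le\epsilon m^d$ and $\|D\theta\|_2^2\le4d\|\theta\|_2^2$, so
$$
\|\theta_0\|_2^2+\|\theta\|_2^2+\|D\theta\|_2^2\le C\epsilon m^d . \tag{8}
$$

**Step 1: the flat region forces $\phi$ to grow.** We claim that
$$
ut\le\phi(t)+t^2+C\epsilon\exp(1.2d^2u^2)\qquad\text{for all }u\ge0,\ 0\le t\le2H. \tag{9}
$$
Fix $u\ge0$ and $0<t\le2H$, and put $z=2du/0.95$. Call a node outside $Q_{3m}$ *quiet* if $|\theta|\le t/40$ at that node and at all its neighbors. The signal vanishes at all of these nodes. So by (7), at most $1600(2d+1)\epsilon^2n/t^2$ nodes outside $Q_{3m}$ are not quiet.

Since $\gamma<1/4$, we have $\sqrt{n\log n}\le\epsilon^2n/t^2$ for large $n$. Put $C_1=2+3200(2d+1)$. If $t^2\bar\Phi(z)>C_1\epsilon^2$, then (5) provides a quiet node $x$ with $y_x=\xi_x>z$.

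Increase $\theta_x$ by $0.95t$. Every edge at $x$ then has absolute difference at most $t$, so the penalty rises by at most $2d\phi(t)$. The loss changes by
$$
-0.95t(y_x-\theta_x)+\tfrac12(0.95t)^2\le-2dut+t^2 .
$$
Optimality of $\theta$ gives $ut\le\phi(t)+t^2$.

If instead $t^2\bar\Phi(z)\le C_1\epsilon^2$, then $ut\le C\epsilon u\,\bar\Phi(z)^{-1/2}$. We have $\bar\Phi(z)\ge ce^{-z^2/2}/(1+z)$ and $z^2/4\le1.11d^2u^2$, so (9) holds in this case too.

**Step 2: $\theta$ must follow the wave.** Consider the segments
$$
\{(6ra+i,x_2,\ldots,x_d):0\le i<3r\},\qquad 0\le a<\lfloor m/(6r)\rfloor,\quad |x_2|,\ldots,|x_d|\le m .
$$
They are disjoint, lie in $Q_m$, and number at least $m^d/(3r)$. Along each one, $\theta_0$ takes the values $si$.

Call a segment *good* if the sum of $(\theta-\theta_0)^2$ over it is at most $r(sr)^2/16$. By (7), at most $16\epsilon n/r\le m^d/(6r)$ segments are not good. Hence at least $m^d/(6r)$ are good.

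The first and last thirds of a good segment each contain a node where $|\theta-\theta_0|\le sr/4$. Between these two nodes, $\theta$ rises by at least $sr/2$. In particular, some edge of the segment has $|D_e\theta|\ge s/6\ge\epsilon$. Summing over good segments gives
$$
\sum_{e\subset Q_m}|D_e\theta|\ge\frac{M\epsilon m^d}{12},
\qquad
P(m)\ge\frac{\phi(\epsilon)m^d}{6r}. \tag{10}
$$
The second bound shows that $\phi(\epsilon)$ is finite.

**Step 3: erasing the wave.** For an integer $k\in[m,2m]$, let $\beta(x)=\epsilon(\|x\|_\infty-k)_+$. Define
$$
\theta'_x=\operatorname{median}\{-\beta(x),\theta_x,\beta(x)\},\qquad v=\theta-\theta' .
$$
Then $\theta'=0$ on $Q_k$, and $v_x=0$ whenever $\|x\|_\infty\ge k+w$. The median is 1-Lipschitz in the maximum norm of its arguments, and $v_x$ is the soft thresholding of $\theta_x$ at $\beta(x)$. Therefore
$$
|D_e\theta'|\le\max\{|D_e\theta|,\epsilon\},\qquad |D_ev|\le|D_e\theta|+\epsilon .
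$$

Let $S_k=\{x:\|x\|_\infty\ge k,\ |\theta_x|>\beta(x)\}$. In passing from $\theta$ to $\theta'$, the edges within $Q_k$ lose their whole penalty. Any other edge is unchanged unless it touches $S_k$, in which case its penalty rises by at most $\phi(\epsilon)$. The loss rises by at most $\langle y,v\rangle$, because $\|\theta'\|_2\le\|\theta\|_2$. Optimality thus gives
$$
P(k)\le\langle\theta_0,v\rangle+\langle\xi,v\rangle+2d\phi(\epsilon)|S_k| .
$$

The first term is at most $C\epsilon m^d$, by (8) and $\|v\|_2\le\|\theta\|_2$. For the second, apply (9) with $u=Z_e/0.9$. Since $1.2/0.81<1.5$,
$$
Z_e|D_e\theta|\le0.9\,\phi(|D_e\theta|)+|D_e\theta|^2+C\epsilon\exp(1.5d^2Z_e^2).
$$
Lemma 7, (6) and (8) now give
$$
\langle\xi,v\rangle\le\sum_{e\subset Q_{k+w}}Z_e(|D_e\theta|+\epsilon)\le0.9\,P(k+w)+C\epsilon m^d .
$$
We conclude that
$$
P(k)\le0.9\,P(k+w)+C\epsilon m^d+2d\phi(\epsilon)|S_k|,\qquad m\le k\le2m. \tag{11}
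$$

**Step 4: iteration.** We iterate (11), as in the hole-filling method of elliptic regularity (Widman, 1971). Each $S_k$ lies in $Q_{3m}$, and a node $x$ belongs to at most $1+|\theta_x|/\epsilon$ of these sets. By Cauchy–Schwarz and (8),
$$
\sum_{k=m}^{2m}|S_k|\le Cm^d/\sqrt\epsilon .
$$
Hence there is an offset $i\in\{0,\ldots,w-1\}$ for which the radii $k_j=m+i+jw$ satisfy
$$
\sum_{j=0}^{q-1}|S_{k_j}|\le\frac{Cm^d}{w\sqrt\epsilon}\le\frac{Cm^d\sqrt\epsilon}{H}.
$$
By the second bound in (10) and $r\sqrt\epsilon\le1$, for large $n$,
$$
2d\phi(\epsilon)\sum_{j=0}^{q-1}|S_{k_j}|\le\frac CH\,P(m)\le\tfrac12P(m).
$$
Applying (11) at $k_0,\ldots,k_{q-1}$ yields
$$
P(m)\le P(k_0)\le0.9^q\,nH^2+C\epsilon m^d+\tfrac12P(m).
$$
For large $n$, we have $0.9^qnH^2\le1\le\epsilon m^d$. Thus $P(m)\le C\epsilon m^d$.

Finally, apply (9) with $u=1$ to every edge within $Q_m$, and use (8). This gives
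$$
\sum_{e\subset Q_m}|D_e\theta|\le C_2\,\epsilon m^d,
$$
where $C_2$ does not depend on $M$. Any $M>\max\{96,12C_2\}$ contradicts (10). ∎

### A.2 Proof of Corollary 2 (lower bound over the classes)

Since $p<d$, we can fix $\gamma$ strictly between $p/((p+1)d)$ and $1/(d+1)$. Apply Theorem 1 with $\delta=1/2$ and $\epsilon=A^{-1}(C_n^p/n)^{1/(p+1)}$, which is in the permitted range for large $n$. The signal satisfies $\|D\theta_0\|_p^p\le(A\epsilon)^{p+1}n=C_n^p$. At this signal, every common-potential estimator has risk at least $\epsilon^2/2$. ∎

### A.3 Proof of Theorem 3 (smoothed power potential)

View (2) as an even function on $\mathbb R$. Differentiation gives
$$
(p-1)\lambda(1+\lambda^2t^2)^{p/2-1}\le\phi''(t)\le\lambda^{p-1}|t|^{p-2}. \tag{12}
$$
Integrating the upper bound twice shows that
$$
\phi(z+t)-\phi(z)-\phi'(z)t\le C\lambda^{p-1}|t|^p\qquad\text{for all }z,t .
$$
Let $h=h(\xi)$ be the minimizer of (1) with data $\xi$. By Lemma 8, it suffices to prove $\mathbb E\|h\|_2^2\le Cn/\lambda^2$.

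The equation $h+D^T\phi'(Dh)=\xi$ shows that $h$ is smooth and odd in $\xi$. Its Jacobian is $(I_n+L_a)^{-1}$, where $L_a=D^T\operatorname{diag}(a)D$ and $a_e=\phi''(D_eh)$. In particular, $\mathbb Eh=0$ and $\mathbb E\|h\|_2^2\le n$.

Apply the Gaussian Poincaré inequality to each coordinate of $h$. Then Lemma 9(c) and (12) give
$$
\mathbb E\|h\|_2^2\le\mathbb E\operatorname{tr}\big[(I_n+L_a)^{-2}\big]
\le1+\frac C{\lambda^2}\sum_e\mathbb E\big(1+\lambda^2|D_eh|^2\big)^{2-p}.
$$
Put $X=\lambda^2\mathbb E\|h\|_2^2/n$. By Jensen's inequality, $\|Dh\|_2^2\le4d\|h\|_2^2$ and $\lambda^2\le n$,
$$
X\le1+C(1+X)^{2-p}.
$$
Since $X$ is finite and $2-p<1$, it follows that $X\le C$. This proves the risk bound. For the last assertion, take $\lambda=n^{p/((p+1)d)}$ and use Corollary 2. ∎

### A.4 Proof of Theorem 4 (weighted fused lasso)

Write $\Omega(v)=\sum_e\omega_e|D_ev|$ and $t_j=\sqrt{J+1-j}$. Let $\Pi_j$ be the projection that averages over cells of level $j$. For a cell $B$ of level $j\in\{1,\ldots,J\}$, put
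$$
\Delta_Bv=1_B\,(\Pi_{j-1}-\Pi_j)v,\qquad t_B=t_j .
$$
Sums over $B$ run over all these levels. The $\Delta_B$ are mutually orthogonal projections of rank less than $2^d$, and together with $\Pi_J$ they sum to the identity.

**Comparison with Haar coefficients.** For a cell $B$ of level $j$, let $\bar v_B$ be the mean of $v$ on $B$. Averaging one coordinate at a time gives
$$
\sum_{x\in B}|v_x-\bar v_B|\le2^j\sum_{e\subset B}|D_ev| .
$$
Each child of $B$ has at least $c2^{jd}$ nodes, so
$$
\|\Delta_Bv\|_2\le C2^{-j(d/2-1)}\sum_{e\subset B}|D_ev|. \tag{13}
$$
An edge $e$ lies within one cell at each level $j\ge j(e)$, and within none at lower levels. The factors $2^{-j(d/2-1)}$ decay geometrically because $d\ge3$, and $t_j$ is decreasing. Hence
$$
\sum_Bt_B\|\Delta_Bv\|_2\le C\,\Omega(v). \tag{14}
$$

In the other direction, $\Delta_Bv$ has nonzero differences on at most $C2^{j(d-1)}$ edges, all with $j(e)\ge j$. Each difference is at most $C2^{-jd/2}\|\Delta_Bv\|_2$ in absolute value. Also, $\Pi_Jv$ jumps only across edges of weight zero. Thus
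$$
\Omega(\Delta_Bv)\le Ct_B\|\Delta_Bv\|_2,\qquad \Omega(\Pi_Jv)=0. \tag{15}
$$

**An oracle inequality.** Let
$$
\xi'=\sum_B\Delta_B\xi\cdot1\{\|\Delta_B\xi\|_2\le2\sqrt d\,t_B\}.
$$
By (14), $\langle\xi',v\rangle\le\lambda\Omega(v)$ for all $v$, once $\lambda$ is a large enough constant. A chi-squared variable $Y$ with at most $2^d$ degrees of freedom satisfies $\mathbb E[Y1\{Y>u\}]\le Ce^{-u/4}$. Therefore
$$
\mathbb E\|\xi-\xi'\|_2^2\le Cn2^{-Jd}+C\sum_{j=1}^Jn2^{-jd}e^{-d(J+1-j)}\le Cn2^{-Jd}.
$$

We now use the standard argument for lasso-type estimators, as in Hütter and Rigollet (2016). Abbreviate $\hat\theta=\hat\theta^{\mathrm W}$. For any $\vartheta$, optimality gives $\langle y-\hat\theta,\vartheta-\hat\theta\rangle\le\lambda\Omega(\vartheta)-\lambda\Omega(\hat\theta)$. Expanding,
$$
\begin{aligned}
\|\hat\theta-\theta_0\|_2^2
&\le\|\vartheta-\theta_0\|_2^2-\|\hat\theta-\vartheta\|_2^2+2\langle\xi,\hat\theta-\vartheta\rangle+2\lambda\Omega(\vartheta)-2\lambda\Omega(\hat\theta)\\
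&\le\|\vartheta-\theta_0\|_2^2+4\lambda\Omega(\vartheta)+\|\xi-\xi'\|_2^2 .
\end{aligned}
$$
Put $\alpha_B=\|\Delta_B\theta_0\|_2$ and choose $\vartheta=\Pi_J\theta_0+\sum_{B:\alpha_B>t_B}\Delta_B\theta_0$. By (15),
$$
\mathbb E\|\hat\theta-\theta_0\|_2^2\le Cn2^{-Jd}+C\Sigma,\qquad \Sigma=\sum_B\min\{\alpha_B^2,t_B\alpha_B\}.
$$
Note that $2^{-Jd}\asymp n^{-2/(d+2)}$.

**Upper bounds.** For $p>2$, the class $\mathcal W_d^p$ lies in a canonically scaled Sobolev class, so we may assume $p\le2$. Let $g_x=\sum_{e\ni x}|D_e\theta_0|$, so that $\|g\|_p^p\le Cn\ell^{-p}$. By (13),
$$
\Sigma\le C\sum_x\sum_{j=1}^J\min\big\{4^j(\Pi_jg)_x^2,\ t_j2^{-j(d/2-1)}(\Pi_jg)_x\big\}. \tag{16}
$$
Using $\min\{a,b\}\le a^{p-1}b^{2-p}$ and $\|\Pi_jg\|_p\le\|g\|_p$, we obtain
$$
\Sigma\le Cn\ell^{-p}\sum_{j=1}^Jt_j^{2-p}2^{j\nu},\qquad \nu=\frac{p(d+2)}2-d .
$$
If $\nu<0$, this is at most $Cn\ell^{-p}J^{1-p/2}$. If $\nu>0$, it is at most $Cn\ell^{-p}2^{J\nu}\le Cn2^{-Jd}$.

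If $\nu=0$, return to (16). Replace $t_j$ by $\sqrt J$ and $\Pi_jg$ by $g^*=\max_j\Pi_jg$. One term of the minimum now increases geometrically in $j$ and the other decreases geometrically, so the inner sum is at most $CJ^{1-p/2}(g_x^*)^p$. Here $p=2d/(d+2)>1$, and Doob's maximal inequality gives $\|g^*\|_p\le C\|g\|_p$. So again $\Sigma\le Cn\ell^{-p}J^{1-p/2}$. This proves the upper bounds.

**Lower bounds.** These are standard. Let $r=\lceil\ell^{2/(d+2)}\rceil$, and place $N\ge cn/r^d$ pyramids
$$
f_i(x)=c_0\ell^{-1}(r-\|x-z_i\|_\infty)_+
$$
on the grid with disjoint supports. For a small constant $c_0$, every signed sum of them lies in $\mathcal W_d^p$, and $\|f_i\|_2\asymp1$. Under independent uniform signs, estimation splits into $N$ two-point problems, each with Bayes risk at least $c$. Hence $R(\mathcal W_d^p)\ge cn^{-2/(d+2)}$ for every $p$.

For $p<2$, we also use Proposition 5 of Birgé and Massart (2001), as SWT do for $p=1$. It states that if $\sqrt{\log n}\le a\le c_pn^{1/p}$, then
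$$
nR(\{\theta:\|\theta\|_p\le a\})\ge c\,a^p\big(1+\log(n/a^p)\big)^{1-p/2}.
$$
Since $\|D\theta\|_p\le2d\|\theta\|_p$, we may take $a=C_n/(2d)$. This gives $R(\mathcal W_d^p)\ge cn^{-p/d}(\log n)^{1-p/2}$. ∎

### A.5 Proof of Theorem 5 (Huber potential)

Let $\tilde h=(I_n+\lambda L)^{-1}\xi$. In the notation of Lemma 9, $\lambda D_e\tilde h$ is a centered Gaussian with variance
$$
\sum_{k\ne0}U_{k,e}^2\frac{\lambda^2\rho_k}{(1+\lambda\rho_k)^2}\le\sum_{k\ne0}\frac{U_{k,e}^2}{\rho_k}\le C .
$$
For $\tau_0$ large, the event $\lambda\|D\tilde h\|_\infty\le\tau$ thus has probability at least $1-n^{-4}$. On this event $\tilde h+D^T\phi'(D\tilde h)=\xi$, so $\tilde h$ is the Huber fit to the data $\xi$.

The derivative $\phi'$ is $\lambda$-Lipschitz and bounded by $\tau$. Therefore
$$
\phi(z+t)-\phi(z)-\phi'(z)t\le\min\{\lambda t^2/2,\,2\tau|t|\}\le2\lambda^{p-1}\tau^{2-p}|t|^p .
$$
On the event, Lemma 8 gives
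$$
\|\hat\theta-\theta_0\|_2^2\le2\|\tilde h\|_2^2+8\lambda^{p-1}\tau^{2-p}\|D\theta_0\|_p^p,
$$
and $\mathbb E\|\tilde h\|_2^2\le Cnv_d(\lambda)$ by Lemma 9(b).

Off the event, the identity $\hat\theta=y-D^T\phi'(D\hat\theta)$ gives $\|\hat\theta-\theta_0\|_2\le\|\xi\|_2+2d\tau\sqrt n$. By Cauchy–Schwarz, this case contributes at most $Cn^{-2}\log n\le Cv_d(\lambda)$ to the risk. ∎

## B Utility lemmas used in the proofs of Theorems 1, 3 and 5

Throughout, $d\ge3$. We use two edge-isoperimetric inequalities.

- Every finite set $S\subset\mathbb Z^d$ has at least $2d|S|^{1-1/d}$ boundary edges. This follows from the inequality of Loomis and Whitney (1949).
- If $S$ is a subset of a cube and contains at most half of its nodes, then at least $|S|^{1-1/d}$ edges join $S$ to the rest of the cube (Bollobás and Leader, 1991).

The constant $1/(2d)$ in the next lemma matters. It matches the $2d$ edges altered in Step 1 of the proof of Theorem 1, and this is why the coefficient in (11) can be taken below one.

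**Lemma 6.** *Let $B\subset\mathbb Z^d$ be a cube, and let $B^+$ be $B$ enlarged by $b=(2d)^6$ layers on every side. For every $v$,*
$$
\Big(\sum_{x\in B}(v_x-\bar v_B)^2\Big)^{1/2}\le\frac1{2d}\sum_{e\subset B^+}|D_ev| .
$$

*Proof.* For $S\subset B^+$, let $\partial S$ be the set of edges joining $S$ to $B^+\setminus S$. We claim that $|S\cap B|^{1/2}\le|\partial S|/(2d)$ whenever $|S|\le|B^+|/2$.

The left side is subadditive over connected components and the right side is additive. So we may assume that $S$ is connected and meets $B$. If $S$ avoids the outer layer of $B^+$, the first isoperimetric inequality proves the claim. Otherwise $|S|\ge b$, and the second gives
$$
|\partial S|\ge|S|^{2/3}\ge2d|S|^{1/2}.
$$

Let $\mu$ be a median of $v$ on $B^+$. On $B^+$, write
$$
|v-\mu|=\int_0^\infty\big(1\{v>\mu+u\}+1\{v<\mu-u\}\big)\,du .
$$
The claim applies to each of these level sets, and their boundary sizes integrate to $\sum_{e\subset B^+}|D_ev|$. Minkowski's inequality proves the lemma with $\mu$ in place of $\bar v_B$. Replacing $\mu$ by $\bar v_B$ can only reduce the left side. ∎

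**Lemma 7.** *Extend $\xi$ by zero to $\mathbb Z^d$. There are nonnegative functions $Z_e$ of $\xi$, indexed by the edges of $\mathbb Z^d$, such that $\mathbb E\exp(1.5d^2Z_e^2)\le C$ for all $e$, and*
$$
\langle\xi,v\rangle\le\sum_eZ_e|D_ev|\qquad\text{for every finitely supported }v .
$$

*Proof.* Let $B$ range over all translates of $\{1,\ldots,a\}^d$, where $a$ will depend only on $d$. Define $Tv=a^{-d}\sum_B\bar v_B1_B$. This operator is symmetric, so
$$
\langle\xi,v\rangle=a^{-d}\sum_B\sum_{x\in B}\xi_x(v_x-\bar v_B)+\langle T\xi,v\rangle. \tag{17}
$$

An edge $e$ lies within at most $(a+2b)^d$ of the cubes $B^+$. Let $\chi_e$ be the Euclidean norm of $\xi$ on their union. Take $a$ large enough that $(1+2b/a)^d\le1.05$. By Cauchy–Schwarz and Lemma 6, the first term of (17) is at most
$$
\frac{1.05}{2d}\sum_e\chi_e|D_ev| .
$$

For the second term, note that $T$ and the Laplacian of $\mathbb Z^d$ are convolutions, with Fourier multipliers
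$$
\hat T(\zeta)=\Big|a^{-d}\sum_{x\in\{1,\ldots,a\}^d}e^{\mathrm i\zeta\cdot x}\Big|^2,\qquad
\hat L(\zeta)=\sum_{j=1}^d|e^{\mathrm i\zeta_j}-1|^2 .
$$
Since $d\ge3$, the function $1/\hat L$ is integrable on $[-\pi,\pi]^d$. On the edges in direction $j$, define $G$ by applying to $\xi$ the square-integrable multiplier $(e^{\mathrm i\zeta_j}-1)\hat T/\hat L$. Parseval's identity gives $\langle T\xi,v\rangle=\sum_eG_eD_ev$. Each $G_e$ is a centered Gaussian with
$$
\operatorname{Var}G_e\le(2\pi)^{-d}\int\hat T^2/\hat L .
$$
We have $0\le\hat T\le1$, and $\hat T\to0$ almost everywhere as $a\to\infty$. By dominated convergence, we can fix $a$ so that this variance is at most $(40d)^{-2}$.

Now set
$$
Z_e=\frac{1.05}{2d}\chi_e+|G_e|\le\frac{0.55}{d}\max\{\chi_e,\,40d|G_e|\}.
$$
The variable $\chi_e^2$ is chi-squared with a bounded number of degrees of freedom, and $40dG_e$ has variance at most one. The moment bound follows because $1.5\cdot0.55^2<1/2$. ∎

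**Lemma 8.** *Let $\phi$ be a potential whose even extension to $\mathbb R$ is convex and differentiable. Let $\hat\theta$ and $h$ be the minimizers of (1) with data $\theta_0+\xi$ and $\xi$, respectively. Put*
$$
b_e(t)=\phi(D_eh+t)-\phi(D_eh)-\phi'(D_eh)t .
$$
*Then $\|\hat\theta-\theta_0-h\|_2^2\le2\sum_eb_e(D_e\theta_0)$.*

*Proof.* We have $\xi-h=D^T\phi'(Dh)$. Hence, up to terms that do not depend on $u$,
$$
F_\phi(\theta_0+h+u)=\tfrac12\|u\|_2^2+\sum_eb_e(D_e\theta_0+D_eu).
$$
Each $b_e$ is nonnegative. Comparing the minimizing $u$ with $u=0$ proves the claim. ∎

The eigenvectors of $L$ are the normalized products $V_k(x)\propto\prod_j\cos(\pi k_j(x_j-1/2)/\ell)$, for $k\in\{0,\ldots,\ell-1\}^d$. The eigenvalues are $\rho_k=\sum_j4\sin^2(\pi k_j/(2\ell))$. For $k\ne0$, let $U_k=DV_k/\sqrt{\rho_k}$. Parts (a) and (b) below are calculations of the kind found in Hütter and Rigollet (2016) and SWT.

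**Lemma 9.**

*(a) If $s\in\{1,2\}$ and $d>2s$, then $\sum_{k\ne0}U_{k,e}^2\,\rho_k^{-s}\le C$ for every edge $e$.*

*(b) If $2\le\lambda\le\ell^2$, then $\sum_k(1+\lambda\rho_k)^{-2}\le Cnv_d(\lambda)$.*

*(c) If $d\ge5$ and $L_a=D^T\operatorname{diag}(a)D$ with all $a_e>0$, then $\operatorname{tr}[(L_a^\dagger)^2]\le C\sum_ea_e^{-2}$.*

*Proof.* Differencing a cosine shows that $U_{k,e}^2\le2^d/n$. For $i\ge1$, at most $Ci^{d-1}$ indices have $\|k\|_\infty=i$, and each of them has $\rho_k\ge4i^2/\ell^2$. The sum in (a) is therefore at most $C\ell^{2s-d}\sum_{1\le i<\ell}i^{d-1-2s}\le C$.

Likewise, the sum in (b) is at most
$$
(1+\ell/\sqrt\lambda)^d+C\ell^4\lambda^{-2}\sum_{\ell/\sqrt\lambda<i<\ell}i^{d-5},
$$
which gives the three cases.

For (c), let $f$ be orthogonal to the constants and put $z=(D^\dagger)^Tf$, so that $D^Tz=f$. Then
$$
f^TL_a^\dagger f=\sup_v\sum_e\big(2z_eD_ev-a_e|D_ev|^2\big)\le\sum_ez_e^2/a_e ,
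$$
which is Thomson's principle. It follows that $0\preceq L_a^\dagger\preceq D^\dagger\operatorname{diag}(1/a)(D^\dagger)^T$. With $\Gamma=(D^\dagger)^TD^\dagger=\sum_{k\ne0}U_kU_k^T/\rho_k$, we obtain
$$
\operatorname{tr}[(L_a^\dagger)^2]\le\sum_{e,e'}\frac{\Gamma_{ee'}^2}{a_ea_{e'}}\le\sum_e\frac{(\Gamma^2)_{ee}}{a_e^2}.
$$
Part (a) with $s=2$ gives $(\Gamma^2)_{ee}\le C$. ∎
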